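\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\boldsymbol{x}}
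\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bze}{\boldsymbol{\zeta}}

\title{Non-Stationary Bandit Convex Optimization:\\ Minimax Two-Point Regret without Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the minimax dynamic regret of two-point bandit convex optimization on the simplex and on the cross-polytope. For $T$ rounds, dimension $d$ and path variation $\cP$, it is $\Theta(\min\{T,\sqrt{dT(1+\cP)}\})$. One algorithm attains this rate for all $\cP$ simultaneously, and it queries only feasible points. This removes a factor $\sqrt{\log(d)\log(T)}$ from the simplex bound of \citet{he2025}, removes a factor $\sqrt{\log(d)}$ from their cross-polytope bound, and raises their lower bound by $\sqrt{\log(d)}$. The upper bounds follow from a theorem for convex subsets of an $\ell_p$-ball and $\ell_q$-Lipschitz losses, whose constant is universal whenever $p\ge\min\{q,2\}$. These results concern loss sequences fixed in advance. Against an adaptive adversary, a simpler algorithm loses at most the square root of an iterated logarithm of $\cP$.
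\end{abstract}

\section{Introduction}

In Bandit Convex Optimization (BCO) with two-point feedback, a learner faces unknown convex losses $f_1,\ldots,f_T$ on a compact convex set $\cX\subseteq\R^d$. In round $t$ it picks $\bx^{t,+},\bx^{t,-}\in\cX$ and sees only the values of $f_t$ at these points. Its \emph{dynamic regret} against comparators $\bu^1,\ldots,\bu^T\in\cX$ and the \emph{path variation} of those comparators are
\[
\Reg_T\triangleq\sum_{t=1}^T\Big(\frac{f_t(\bx^{t,+})+f_t(\bx^{t,-})}{2}-f_t(\bu^t)\Big),
\qquad
\cP_{T,p}\triangleq\sum_{t=1}^{T-1}\|\bu^{t+1}-\bu^t\|_p .
\]
An algorithm is \emph{parameter-free} if it uses no information about the comparators. The comparators are fixed before play. So are the losses, except in Section~\ref{sec:adaptive}.

Dynamic regret goes back to \citet{zinkevich2003}, and \citet{zhang2018} found its optimal Euclidean rate under full information. Static regret with two-point feedback was studied by \citet{agarwal2010}, \citet{duchi2015}, \citet{shamir2017} and \citet{akhavan2022}. \citet{zhao2021} joined the two lines with a parameter-free Euclidean bound $\cO(d\sqrt{T(1+\cP_{T,2})})$.

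The closest work is that of \citet{he2025}. Let $\cX$ lie in an $\ell_p$-ball of radius $R$, let the losses be $G$-Lipschitz in $\ell_q$, and put $\bar q\triangleq\min\{q,2\}$. Their main result (Theorem~3.1) is the parameter-free bound
\begin{equation}\label{eq:hjz}
\E[\Reg_T]=\cO\Big(G\sqrt{(A_\psi+G_\psi\cP_{T,p})\,\xi\, T/\lambda}\Big),
\qquad \xi\triangleq d^{1+2/\bar q-2/p}.
\end{equation}
Here $\psi$ is a regularizer that is $\lambda$-strongly convex in $\ell_p$, the constant $A_\psi\ge\lambda R^2$ controls its range, and $G_\psi$ bounds its gradient. This is optimal on the Euclidean ball. In $\ell_1$-geometry their regularizers cost logarithmic factors, and their simplex algorithm queries points outside the simplex. Their Remark~4.1 asks for the logarithmic gaps to be closed and for feasible queries. Later work gives problem-dependent Euclidean bounds for smooth losses \citep{yu2026,wang2026}. For \emph{static} regret on the cross-polytope, \citet{shao2024} obtained $\cO(\sqrt{dT})$, while the lower bound of \citet{duchi2015} is $\Omega(\sqrt{dT/\log(d)})$. To our knowledge, the bounds of \citet{he2025} are the best published ones for dynamic regret in these geometries.

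We answer both questions. Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:hjz} by
\begin{equation}\label{eq:ours}
\E[\Reg_T]=\cO\Big(G\sqrt{\kappa\,(R^2+R\cP_{T,p})\,\xi\,T}\Big),
\qquad
\kappa\triangleq\begin{cases}1,&p\ge\bar q,\\
\min\big\{\frac{\bar q}{2p-\bar q},\,\log(1+d)\big\},&p<\bar q.\end{cases}
\end{equation}
The algorithm is parameter-free. For $p\le2$, the factor $\kappa$ never exceeds the factor $\min\{1/(p-1),\log(1+d)\}$ paid by squared-norm regularizers. It stays bounded unless $(p,\bar q)$ approaches $(1,2)$, and it equals $1$ in all three examples of \citet{he2025}. Theorem~\ref{thm:lower} gives matching lower bounds; see Table~\ref{tab:summary}.

\begin{table}[h]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
&\multicolumn{2}{c}{\citet{he2025}}&This paper\\
Setup&Upper bound&Lower bound&\\ \midrule
Simplex, $p=q=1$&$\cO(\sqrt{\log(d)\log(T)})^\dagger$&$\Omega(1/\sqrt{\log(d)})$&$\Theta(1)$\\[2pt]
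Cross-polytope, $p=q=1+1/\log(d)$&$\cO(\sqrt{\log(d)})$&none&$\Theta(1)$\\[2pt]
$\ell_p$-ball, $1<p=q\le2$&$\cO(1/\sqrt{p-1})$&none for $p<2$&$\cO(1)$\\ \bottomrule
\end{tabular}
\caption{Dynamic regret divided by $G\sqrt{dT(1+\cP_{T,p})}$, for $T\ge8d(1+\cP_{T,p})$. The bound marked $\dagger$ uses infeasible queries.}
\label{tab:summary}
\end{table}

The proof has two parts. First, we let the shape of the random perturbation depend on the iterate. This idea is due to \citet{shao2024}, who combined $\ell_1$-ellipsoidal smoothing with a symmetrized Tsallis entropy, and it has a precursor in decoupled bandits \citep{avner2012}. We pair it with a shifted barrier whose gradient is bounded, which gives \eqref{eq:ours} when $\cP_{T,p}$ is known.

Second, we adapt to $\cP_{T,p}$. This is the harder part, because learners with different step sizes now need different perturbations and there is only one per round. We borrow from \citet{zhang2026} the idea of reserving random rounds for a main learner and doubling its step size once auxiliary learners have earned enough observed credit against it. That paper treats switching regret in multi-armed bandits and loses a factor $\log^4T$. To lose only a constant with convex losses, we measure credit through function values and give each auxiliary learner a large share of the perturbation on randomly chosen blocks of rounds. Random activation on geometric time scales was used earlier for stochastic problems by \citet{auer2019} and \citet{wei2021}.

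\paragraph{Notation.} Throughout, $d\ge3$, and $p,q\in[1,\infty]$ have conjugate exponents $p^*,q^*$. We put $1/0=\infty$. The unit $\ell_p$-ball is $\B_p^d$, the simplex is $\Delta_d$, and $\be_i$ is the $i$th basis vector. The product $\bx\circ\by$, and quotients, powers and maxima of vectors, are coordinatewise. The Bregman divergence is $B_\psi(\bx;\by)\triangleq\psi(\bx)-\psi(\by)-\ip{\nabla\psi(\by)}{\bx-\by}$. We write $\delta_t\triangleq\|\bu^{t+1}-\bu^t\|_p$ with $\delta_T\triangleq0$, and $\cP\triangleq\cP_{T,p}$. An interval is a set of consecutive rounds. Constants in $\cO$, $\Omega$ and $\Theta$ are universal; we have not tried to make them small.

\section{Building Block: Rescaled Bandit Mirror Descent}\label{sec:block}

\begin{assumption}[Bounded Region]\label{as:region}
The compact convex set $\cX$ lies in $R\B_p^d$. There are $\bc\in\cX$, $r>0$ and a linear map $\Pi$ on $\R^d$ such that $\bc+r\Pi\B_2^d\subseteq\cX$, $\Pi(\bx-\by)=\bx-\by$ for all $\bx,\by\in\cX$, and $\|\Pi\bv\|_\varrho\le2\|\bv\|_\varrho$ for all $\bv\in\R^d$ and $\varrho\in[1,2]$.
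\end{assumption}

If $\cX$ has nonempty interior, take $\Pi$ to be the identity. The map $\Pi$ is there to include the simplex.

\begin{assumption}[Lipschitz Continuity]\label{as:lip}
Each $f_t:\cX\to\R$ is convex, and $|f_t(\bx)-f_t(\by)|\le G\|\bx-\by\|_q$ on $\cX$.
\end{assumption}

In all algorithms and upper-bound proofs we may and do assume that
\begin{equation}\label{eq:normal}
1\le p\le q\le2,\qquad G=R=1 .
\end{equation}
Indeed, if $q>2$, replace $q$ by $2$. If $p>2$, replace $p$ by $2$, which multiplies $R$ by $d^{1/2-1/p}$ and $\cP$ by at most this factor. If now $q<p$, replace $q$ by $p$ and multiply $G$ by $d^{1/q-1/p}$. None of these steps increases the bound \eqref{eq:ours}. Finally, rescale the domain and the losses. Under \eqref{eq:normal}, $\cX$ has diameter at most $2$ in both $\ell_p$ and $\ell_q$, and $\xi,\kappa\ge1$.

\paragraph{Exploration.} Define $\rho\in[2,\infty]$ by $1/\rho=1/q-1/2$. Call a \emph{scale} $\bsig\in\R^d$ \emph{admissible} if $\|\bsig\|_\rho\le1$ and $\min_i\sigma_i\ge d^{-1/\rho}/\sqrt2$. Since $\rho/2\ge1$, the squares of admissible scales form a convex set. Put $\alpha\triangleq1/(T+1)$. To \emph{query $f$ at $(\by,\bsig)$}, draw $\bs$ uniformly from $\partial\B_1^d$ and set
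\begin{equation}\label{eq:est}
\begin{gathered}
\bx^\pm=(1-\alpha)\by+\alpha\big(\bc\pm r\Pi(\bsig\circ\bs)\big),\\
Z=\frac{(1-\alpha)d}{2\alpha r}\big(f(\bx^+)-f(\bx^-)\big),\qquad
\bg=Z\,\frac{\sign(\bs)}{\bsig}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:est}
Let $f$ satisfy Assumption~\ref{as:lip}, let $\by\in\cX$, and let $\bsig$ be admissible. Then $\bx^\pm\in\cX$ and $f(\bx^\pm)\le f(\by)+2\alpha$. Moreover,
\[
\E[Z^2]\le280,\qquad \|\bg\|_{p^*}^2\le2\xi Z^2,\qquad
\ip{\E[\bg]}{\by-\bu}\ge f(\by)-f(\bu)-4\alpha\quad\forall\bu\in\cX .
\]
\end{lemma}
\begin{proof}
H\"older's inequality gives $\|\bsig\circ\bv\|_2\le\|\bsig\circ\bv\|_q\le\|\bv\|_2$. Hence, for $\bv\in\B_2^d$ and $\bx\in\cX$, the point
\[
\bx_{\bv}\triangleq(1-\alpha)\bx+\alpha\big(\bc+r\Pi(\bsig\circ\bv)\big)
\]
lies in $\cX$, within $\ell_q$-distance $2\alpha$ of $\bx$. This proves the claims on $\bx^\pm=\by_{\pm\bs}$.

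The function $F(\bv)\triangleq\frac{1-\alpha}{\alpha r}f(\by_{\bv})$ is convex and $2$-Lipschitz in $\ell_2$ on $\B_2^d$. Extend it to $\R^d$ with the same Lipschitz constant. As $Z=\frac d2(F(\bs)-F(-\bs))$, Lemma~\ref{lem:akhavan} yields $\E[Z^2]\le280$ and $\E[\bg]=\E[\nabla F(\bv)/\bsig]$, where $\bv$ is uniform on $\B_1^d$. For almost every $\bv$, the function $F$ is differentiable at $\bv$, so $\nabla F(\bv)=(1-\alpha)\bsig\circ\Pi^\top\bl$ for a subgradient $\bl$ of $f$ at $\by_{\bv}$. Since $\Pi(\by-\bu)=\by-\bu$,
\[
\ip{\nabla F(\bv)/\bsig}{\by-\bu}=\ip{\bl}{\by_{\bv}-\bu_{\bv}}\ge f(\by_{\bv})-f(\bu_{\bv})\ge f(\by)-f(\bu)-4\alpha .
\]
Finally, $\|\bg\|_{p^*}^2\le2d^{2/\rho+2/p^*}Z^2=2\xi Z^2$.
\end{proof}

\paragraph{Exploitation.} Let $\epsilon\triangleq d^{-1/p}$ and $a\triangleq2p/q\in[p,2]$, so that $a-p=2p/\rho\in[0,1]$. The scale attached to a point $\bx\in\B_p^d$ is
\[
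\bsig(\bx)_i\triangleq\Big(\frac{|x_i|+\epsilon}{2}\Big)^{p/\rho}.
\]
It is admissible, because the vector $(|x_i|+\epsilon)_i$ has $\ell_p$-norm at most $2$ and $p/\rho\le1/2$.

For $\pi\in(0,1]$, let $\psi_\pi(\bx)\triangleq\sum_i\phi_\pi(x_i)$, where $\phi_\pi(0)=\phi_\pi'(0)=0$ and
\[
\phi_\pi''(x)=\min\big\{\epsilon^{p-a}(|x|+\epsilon)^{-p},\ \pi^{-1}(|x|+\epsilon)^{-a}\big\}.
\]
Also let
\[
\bsig_\pi(\bx)\triangleq\max\{\bsig(\mathbf 0),\sqrt\pi\,\bsig(\bx)\},
\qquad
\kappa_\pi\triangleq\min\Big\{\frac{\log(e/\pi)}{a-1},\ \frac1{p-1},\ \log(1+d)\Big\}.
\]
Only Section~\ref{sec:adaptive} needs $\pi<1$. Elsewhere we use $\pi=1$, for which $\phi_1''(x)=(|x|+\epsilon)^{-a}$, $\bsig_1=\bsig$ and $\kappa_1=\kappa$. When $p=q$, this is the shifted logarithmic barrier $\phi_1(x)=|x|/\epsilon-\log(1+|x|/\epsilon)$.

The next lemma takes the place of strong convexity. Its norm depends on the point, but it holds for steps of any length.

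\begin{lemma}\label{lem:reg}
For all $\bx,\bx'\in\B_p^d$,
\[
\|\nabla\psi_\pi(\bx)\|_{p^*}\le\kappa_\pi\xi,
\qquad
B_{\psi_\pi}(\bx';\bx)\ge\frac1{256}\Big\|\frac{\bx'-\bx}{\bsig_\pi(\bx)}\Big\|_1^2 .
\]
\end{lemma}
\begin{proof}
For $|x|\le1$, a change of variables and $1/\epsilon\le d$ give
\[
|\phi_\pi'(x)|\le\epsilon^{1-a}\int_1^{1+d}\min\{w^{-p},\pi^{-1}w^{-a}\}\,\mathrm dw .
\]
The integral is at most $1/(p-1)$ and at most $\log(1+d)$. If $a>1$, splitting it at $w=\pi^{-1/(a-1)}$ bounds it by $\log(e/\pi)/(a-1)$. The first claim follows because $d^{1/p^*}\epsilon^{1-a}=\xi$.

For the second claim, let $\bv=\bx'-\bx$, $\hat x_i=|x_i|+\epsilon$ and $w_i=\hat x_i/(\hat x_i+|v_i|)\le1$. If $0\le w\le w_i$, then $|x_i+wv_i|+\epsilon\le2\hat x_i$, and hence
\[
\phi_\pi''(x_i+wv_i)\ge\frac{\phi_\pi''(x_i)}4
=\frac{\hat x_i^{-p}}{4\max\{\epsilon^{a-p},\pi\hat x_i^{a-p}\}}
\ge\frac{\hat x_i^{-p}}{8\,\bsig_\pi(\bx)_i^2}.
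\]
Also $\int_0^{w_i}(1-w)\,\mathrm dw\ge w_i/2\ge w_i^p/2$. Taylor's formula therefore gives
\[
B_{\psi_\pi}(\bx';\bx)=\sum_iv_i^2\int_0^1(1-w)\phi_\pi''(x_i+wv_i)\,\mathrm dw
\ge\frac1{16}\sum_i\frac{v_i^2}{\bsig_\pi(\bx)_i^2\,(\hat x_i+|v_i|)^p}.
\]
Since $\sum_i(\hat x_i+|v_i|)^p\le4^p\le16$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

A \emph{mirror step} with step size $\eta$ is
\begin{equation}\label{eq:md}
\bz^{t+1}=\argmin_{\bz\in\cX}\ \ip{\bg^t}{\bz}+\tfrac1\eta B_{\psi_\pi}(\bz;\bz^t).
\end{equation}

\begin{lemma}\label{lem:md}
For arbitrary vectors $\bg^t$ and every interval $I$, the iterates \eqref{eq:md} satisfy
\[
\sum_{t\in I}\ip{\bg^t}{\bz^t-\bu^t}\le\frac{\kappa_\pi\xi}{\eta}\Big(4+2\sum_{t\in I}\delta_t\Big)+64\eta\sum_{t\in I}\|\bsig_\pi(\bz^t)\circ\bg^t\|_\infty^2 .
\]
\end{lemma}
\begin{proof}
Write $B$ for $B_{\psi_\pi}$. First-order optimality in \eqref{eq:md} and the three-point identity give
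\[
\eta\ip{\bg^t}{\bz^t-\bu^t}\le B(\bu^t;\bz^t)-B(\bu^t;\bz^{t+1})+\eta\ip{\bg^t}{\bz^t-\bz^{t+1}}-B(\bz^{t+1};\bz^t).
\]
Let $w=\|(\bz^{t+1}-\bz^t)/\bsig_\pi(\bz^t)\|_1$. By Lemma~\ref{lem:reg}, the last two terms sum to at most
\[
\eta\|\bsig_\pi(\bz^t)\circ\bg^t\|_\infty w-w^2/256\le64\eta^2\|\bsig_\pi(\bz^t)\circ\bg^t\|_\infty^2 .
\]
By the gradient bound, $B(\cdot\,;\bz)$ is $2\kappa_\pi\xi$-Lipschitz in $\ell_p$ on $\cX$. Thus $0\le B\le4\kappa_\pi\xi$ and $B(\bu^{t+1};\bz^{t+1})-B(\bu^t;\bz^{t+1})\le2\kappa_\pi\xi\delta_t$. Now sum over $I$.
\end{proof}

\begin{theorem}\label{thm:known}
Suppose Assumptions~\ref{as:region} and~\ref{as:lip} and \eqref{eq:normal} hold, and $\cP$ is known. Start at $\bz^1=\bc$, query $f_t$ at $(\bz^t,\bsig(\bz^t))$, and update by \eqref{eq:md} with $\pi=1$ and $\eta=\sqrt{\kappa\xi(1+\cP)/T}$. Then $\E[\Reg_T]=\cO(\sqrt{\kappa\xi T(1+\cP)})$.
\end{theorem}
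\begin{proof}
Here $\|\bsig(\bz^t)\circ\bg^t\|_\infty$ is the absolute value of the scalar $Z$ in \eqref{eq:est}. Lemmas~\ref{lem:est} and~\ref{lem:md} give $\E[\Reg_T]\le\kappa\xi(4+2\cP)/\eta+17920\,\eta T+6\alpha T$.
\end{proof}

\section{Parameter-free Rescaled Bandit Mirror Descent}

\subsection{Algorithm design}

Let $n\triangleq\lceil\log_4T\rceil$ and $U\triangleq\sqrt{\kappa\xi T}\ge1$. For $0\le k\le n$, define a step size, a block length and a threshold by
\[
\eta_k\triangleq2^kU/T,\qquad L_k\triangleq4^{n-k},\qquad H_k\triangleq30000\cdot2^kU .
\]
Since $T\le4^n<4T$,
\begin{equation}\label{eq:scales}
\kappa\xi/\eta_k=2^{-k}U,\qquad 2^{-k}U\le\eta_kL_k\le4\cdot2^{-k}U .
\end{equation}

The algorithm runs in epochs $j=0,1,\ldots$ Epoch $j$ has a \emph{leader} $\bmm^t$ with step size $\eta_j$ and, for each $k$ with $j<k\le n$, a \emph{scout} $\bz_k^t$ with step size $\eta_k$. All of them use the regularizer $\psi_1$. Scout $k$ has prior weight
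\[
\pi_k\triangleq\frac1{(k-j)(k-j+1)},\qquad\text{so that }\sum_k\pi_k\le1 .
\]

Let $t_0$ be the first round of the epoch. For $j\le k\le n$, cut $\{t_0,t_0+1,\ldots\}$ into consecutive \emph{$k$-blocks} of length $L_k$. These partitions are nested. For $k>j$, each $k$-block is \emph{active} with probability $\pi_k$, independently of everything else. Let $\beta_k^t\in\{0,1\}$ indicate that the $k$-block containing $t$ is active.

A meta learner moves from the leader towards the scouts. It has two directions for each scout, one of which vanishes outside active blocks:
\begin{equation}\label{eq:y}
\bb_{k,0}^t\triangleq\bz_k^t-\bmm^t,\qquad
\bb_{k,1}^t\triangleq\beta_k^t(\bz_k^t-\bmm^t),\qquad
\by^t\triangleq\bmm^t+\sum_{k,i}\omega_{k,i}^t\bb_{k,i}^t .
\end{equation}
The weights lie in $\mathcal W\triangleq\{\bom\ge0:\sum_{k,i}\omega_{k,i}\le1\}$, so $\by^t\in\cX$. Given a gradient estimate $\bh^t$, they are updated by
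\begin{equation}\label{eq:omega}
\bom^{t+1}=\argmin_{\bom\in\mathcal W}\ \sum_{k,i}\Big(\ip{\bh^t}{\bb_{k,i}^t}\,\omega_{k,i}+\frac U{2\pi_k}(\omega_{k,i}-\omega_{k,i}^t)^2\Big).
\end{equation}

The scouts share one perturbation. With $W^t\triangleq\max\{1,\sum_k\beta_k^t\}$, its scale is defined by
\begin{equation}\label{eq:share}
\lambda_k^t\triangleq\frac{\pi_k}2+\frac{\beta_k^t}{2W^t},\qquad
(\bsig^t)^2\triangleq\sum_k\lambda_k^t\,\bsig(\bz_k^t)^2+\Big(1-\sum_k\lambda_k^t\Big)\bsig(\mathbf 0)^2 .
\end{equation}
This scale is admissible because $\sum_k\lambda_k^t\le1$. Scout $k$ always has a share of at least $\pi_k/2$, and on an active block its share is typically a constant.

\begin{algorithm}[h]
\caption{Parameter-free Rescaled Bandit Mirror Descent}\label{alg:main}
\smallskip
\textbf{For} epochs $j=0,1,\ldots$, until $T$ rounds have been played:
\begin{enumerate}[itemsep=2pt,topsep=3pt]
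\item Put the leader and the scouts at $\bc$, set $\bom=\mathbf 0$ and the credit $\Gamma=0$, and draw the active blocks.
\item While $\Gamma<H_j$, play the next round $t$ in one of three modes, chosen uniformly at random. Variables that are not mentioned keep their values.
\begin{itemize}[itemsep=1pt,topsep=1pt]
\item \textsf{Lead.} Query $f_t$ at $(\bmm^t,\bsig(\bmm^t))$ to get an estimate $\bg^t$. The leader takes a mirror step with $\bg^t$.
\item \textsf{Scout.} Query $f_t$ at $(\by^t,\bsig^t)$ to get an estimate $\bh^t$. Every scout takes a mirror step with $\bh^t$, and $\bom$ is updated by \eqref{eq:omega}.
\item \textsf{Audit.} Play $\bx^{t,+}=\bmm^t$ and $\bx^{t,-}=\by^t$. Add $\gamma_t=f_t(\bmm^t)-f_t(\by^t)$ to $\Gamma$.
\end{itemize}
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:main} puts these parts together. An epoch is \emph{completed} if its credit reaches the threshold. Epoch $n$ has no scouts and is never completed. A round requires $\cO(\log T)$ mirror steps.

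\subsection{Regret analysis}

Let $k_\star$ be the least integer $k\ge0$ with $4^k\ge1+\cP/2$. Since $\cP\le2(T-1)$, we have $k_\star\le n$. Our target is a regret of $\cO(2^{k_\star}U)$. In an epoch $j>k_\star$ the leader's step size is too large, and the credit of the previous epoch pays for this. In an epoch $j<k_\star$ it is too small, and we show that scout $k_\star$ ends the epoch before the leader falls far behind.

Fix an epoch $j$. Let $\E_j$ and $\Pp_j$ be conditional on the history before it starts. Let $t_0$ and $\tau$ be its first and last rounds, $\Gamma$ its final credit, and $\mathcal R_j$ its contribution to $\Reg_T$. The symbol $\sum_t$ means $\sum_{t=t_0}^\tau$. Let $Z_t$ be the scalar in \eqref{eq:est} that belongs to $\bh^t$. We set $\bg^t$, $\bh^t$, $Z_t$ and $\gamma_t$ to zero in the rounds where the algorithm does not define them. A step with a zero estimate does not move, so \eqref{eq:md} and \eqref{eq:omega} hold in every round.

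We use two filtrations. Regard the mode and the vector $\bs^t$ as drawn independently in every round. Let $\cF_t$ be generated by the earlier history, all activation bits of the epoch, and the modes and vectors up to round $t$. Let $\chi_t$ indicate that round $t$ is \emph{not} a \textsf{Lead} round. Let $\cL$ be generated by the earlier history and by $(\chi_t,(1-\chi_t)\bs^t)$ for \emph{all} $t_0\le t\le T$, and put $\cG_t\triangleq\cF_t\vee\cL$. Then $\tau$ is a bounded stopping time for both filtrations.

For the analysis, continue the leader of epoch $j$ up to round $T$ as if the epoch never ended. The leader learns only from its own queries, and the losses are fixed. Therefore \emph{the whole path $(\bmm^t)_{t_0\le t\le T}$ is $\cL$-measurable}, and in particular it is independent of the activation bits.

Given $\cG_{t-1}$ and $\chi_t=1$, the mode is \textsf{Scout} or \textsf{Audit} with probability $1/2$ each, and $\bs^t$ is still uniform. So on $\{t\le\tau\}$, Lemma~\ref{lem:est} gives $\E_j[Z_t^2\mid\cG_{t-1}]\le280$ and, for every $\cG_{t-1}$-measurable $\bv^t\in\cX$,
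\begin{equation}\label{eq:key}
\E_j\big[\gamma_t+\ip{\bh^t}{\by^t-\bv^t}\mid\cG_{t-1}\big]\ge\frac{\chi_t}2\big(f_t(\bmm^t)-f_t(\bv^t)\big)-2\alpha .
\end{equation}
Given only $\cF_{t-1}$, the expected loss of round $t$ is at most $\frac12(f_t(\bmm^t)+f_t(\by^t))+2\alpha$, and $\gamma_t$ has mean $\frac13(f_t(\bmm^t)-f_t(\by^t))$. As $\alpha T\le1$, we obtain the decomposition
\begin{equation}\label{eq:decomp}
\E_j[\mathcal R_j]\le\underbrace{\E_j\sum_t\big(f_t(\bmm^t)-f_t(\bu^t)\big)}_{\texttt{leader-regret}}-\frac32\,\E_j[\Gamma]+2 .
\end{equation}

We first bound the regret of the meta learner, and then the credit.

\begin{lemma}\label{lem:meta}
Let $S\triangleq(8\xi/U)\sum_tZ_t^2$. Then $\E_j[S]\le2240U$. For every $(k,i)$ and every union $J\subseteq[t_0,\tau]$ of $N\ge0$ disjoint intervals,
\[
\sum_t\ip{\bh^t}{\by^t-\bmm^t-\mathbf 1_J(t)\,\bb_{k,i}^t}\le\frac{NU}{\pi_k}+S .
\]
\end{lemma}
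\begin{proof}
The first claim holds because $\xi T\le U^2$. Update \eqref{eq:omega} is projected gradient descent in the Euclidean norm $\|\bom\|^2=\sum_{k,i}(U/\pi_k)\omega_{k,i}^2$, with losses $\ell_{k,i}^t=\ip{\bh^t}{\bb_{k,i}^t}$. Lemma~\ref{lem:est} gives $(\ell_{k,i}^t)^2\le8\xi Z_t^2$, so half the squared dual norm of $\bl^t$ is at most $8\xi Z_t^2/U$. Apply the one-step inequality of projected gradient descent with the comparator $\bw^t=\mathbf 1_J(t)\be_{(k,i)}$, and expand the squares:
\[
\ip{\bl^t}{\bom^t-\bw^t}\le\tfrac12\|\bom^t\|^2-\tfrac12\|\bom^{t+1}\|^2+\mathbf 1_J(t)\frac U{\pi_k}\big(\omega_{k,i}^{t+1}-\omega_{k,i}^t\big)+\frac{8\xi Z_t^2}U .
\]
The squared norms telescope to a nonpositive number, since $\bom^{t_0}=\mathbf 0$. On each interval of $J$, the next term telescopes to at most $U/\pi_k$.
\end{proof}

\begin{lemma}\label{lem:credit}
We have $\Gamma\le H_j+2$ and $\E_j[\Gamma]\ge H_j\,\Pp_j(\text{epoch $j$ is completed})-2300U$.
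\end{lemma}
\begin{proof}
The first claim follows from $|\gamma_t|\le2$. Let $X_t=\gamma_t+\ip{\bh^t}{\by^t-\bmm^t}$. Its mean given $\cG_{t-1}$ is at least $-2\alpha$ by \eqref{eq:key}, and its conditional second moment is at most $4+2240\xi\le48^2\xi$. So the stopped martingale $Y=\sum_t(X_t-\E_j[X_t\mid\cG_{t-1}])$ satisfies $\E_j|Y|\le48U$. Lemma~\ref{lem:meta} with $J=\emptyset$ gives
\[
\Gamma\ge\sum_tX_t-S\ge-|Y|-2-S .
\]
Hence the negative part of $\Gamma$ has mean at most $2300U$. The positive part is at least $H_j$ when the epoch is completed.
\end{proof}

\begin{lemma}[Large step sizes]\label{lem:late}
If $j\ge k_\star$, then
\[
\E_j[\mathcal R_j]\le22000\,U\big(2^j-2^{j+1}\,\Pp_j(\text{epoch $j$ is completed})\big).
\]
\end{lemma}
\begin{proof}
Given $\cF_{t-1}$, the mean of $\ip{\bg^t}{\bmm^t-\bu^t}$ is at least $\frac13(f_t(\bmm^t)-f_t(\bu^t)-4\alpha)$, and the mean of $\|\bsig(\bmm^t)\circ\bg^t\|_\infty^2$ is at most $280/3$. Since $4+2\cP\le4\cdot4^j$, Lemma~\ref{lem:md} and \eqref{eq:scales} give
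\[
\texttt{leader-regret}\le3\cdot2^{-j}U(4+2\cP)+17920\cdot2^jU+4\le17936\cdot2^jU .
\]
Insert this and Lemma~\ref{lem:credit} into \eqref{eq:decomp}. The claim follows because $17936+3450+2\le22000$ and $\frac32H_j\ge22000\cdot2^{j+1}U$.
\end{proof}

Now let $j<k_\star$. For the next two lemmas write $k=k_\star$, and define
\[
e_t\triangleq\frac{\chi_t}2\big(f_t(\bmm^t)-f_t(\bu^t)\big)-2^{1-k}U\delta_t,
\qquad
D\triangleq\eta_k\,\E_j[\tau-t_0+1+L_j].
\]
Put $e_t=0$ for $t>T$, and $e(I)\triangleq\sum_{t\in I}e_t$. The \emph{excess} $e_t$ is $\cL$-measurable and at most $1$. The two directions in \eqref{eq:y} give two bounds on it.

\begin{lemma}\label{lem:tests}
There is a universal $C_0\ge1$ with the following property. Take any $\cL$-measurable family of disjoint intervals. Let $J$ be their union, and let $N$ be the number of them that meet $[t_0,\tau]$.
\begin{enumerate}[label=(\alph*)]
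\item If each interval lies within a $k$-block, then
$\displaystyle\E_j\sum_t\mathbf 1_J(t)e_t\le C_0\Big(2^jU+\frac{U}{\pi_k}\E_j[N]\Big)$.
\item If each interval is a union of $k$-blocks, then
$\displaystyle\E_j\sum_t\mathbf 1_J(t)\beta_k^te_t\le C_0\Big(2^jU+\frac{U}{\pi_k}\E_j[N]+\pi_kD\Big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\iota_t=\mathbf 1_J(t)$ in case (a) and $\iota_t=\mathbf 1_J(t)\beta_k^t$ in case (b). The point $\bv^t=\bmm^t+\iota_t(\bu^t-\bmm^t)$ is $\cG_{t-1}$-measurable, and
\[
\by^t-\bv^t=\big(\by^t-\bmm^t-\iota_t(\bz_k^t-\bmm^t)\big)+\iota_t(\bz_k^t-\bu^t).
\]
Sum \eqref{eq:key} over the epoch. Bound the credit by $H_j+2$, and treat the first bracket by Lemma~\ref{lem:meta}, with $i=0$ in case (a) and $i=1$ in case (b). This gives
\[
\E_j\sum_t\iota_t\frac{\chi_t}2\big(f_t(\bmm^t)-f_t(\bu^t)\big)\le\cO(2^jU)+\frac U{\pi_k}\E_j[N]+\E_j\sum_t\iota_t\ip{\bh^t}{\bz_k^t-\bu^t}.
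\]
The set $\{t\le\tau:\iota_t=1\}$ is a disjoint union of $N'$ intervals. Here $N'=N$ in case (a), while in case (b) $N'$ is at most the number of active $k$-blocks meeting the epoch. Apply Lemma~\ref{lem:md} to scout $k$ on each of these intervals. By \eqref{eq:share}, $\|\bsig(\bz_k^t)\circ\bh^t\|_\infty^2\le Z_t^2/\lambda_k^t$. By \eqref{eq:scales}, the resulting path term is the one subtracted in $e_t$. Hence
\begin{equation}\label{eq:tests}
\E_j\sum_t\iota_te_t\le\cO(2^jU)+\frac U{\pi_k}\E_j[N]+4\cdot2^{-k}U\,\E_j[N']+17920\,\eta_k\,\E_j\sum_t\frac{\iota_t}{\lambda_k^t}.
\end{equation}

In case (a), $\lambda_k^t\ge\pi_k/2$ and $\sum_t\iota_t\le NL_k$. By \eqref{eq:scales}, the last two terms of \eqref{eq:tests} are $\cO(U\E_j[N]/\pi_k)$.

In case (b), let $\bar\tau$ be the last round of the $j$-block containing $\tau$. We have $N'L_k\le\sum_{t=t_0}^{\bar\tau}\beta_k^t$ and $\iota_t/\lambda_k^t\le2\beta_k^tW^t$. By \eqref{eq:scales}, the last two terms of \eqref{eq:tests} are therefore
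\[
\cO\Big(\eta_k\,\E_j\sum_{t=t_0}^{\bar\tau}\beta_k^tW^t\Big).
\]
Whether a given $j$-block meets the epoch is decided before that block starts. Since the blocks are nested, this event is independent of all activation bits inside the block. Moreover, $\E_j[\beta_k^tW^t]=\pi_k(1+\sum_{l\ne k}\pi_l)\le2\pi_k$. So the last display is $\cO(\eta_k\pi_k\E_j[\bar\tau-t_0+1])=\cO(\pi_kD)$.
\end{proof}

Part (b) controls the excess on a random fraction $\pi_k$ of the blocks, and its cost $\pi_kD$ carries the same factor. We can thus divide by $\pi_k$ without inflating $D$. The difficulty is the block in which the epoch ends: a large excess there may stop the epoch precisely because the block is active. Part (a) shows that blocks with large excess are rare.

\begin{lemma}[Small step sizes]\label{lem:early}
If $j<k=k_\star$, then
\[
\E_j[\mathcal R_j]\le\cO\Big(\frac{2^jU}{\pi_k^3}+D+2^{-k}U\,\E_j\sum_t\delta_t\Big).
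\]
\end{lemma}
\begin{proof}
Let $M\triangleq4C_02^jU/\pi_k^2\ge1$. Then $C_02^jU\le M/4$ and $C_0U/\pi_k\le\pi_kM/4$. In this proof, a block is a $k$-block that meets $[t_0,T]$.

\emph{Bursts.} Call an interval a \emph{burst} if it lies within a block and has excess at least $M$. Let $J_1$ be the shortest of the bursts that end earliest. Choose $J_2$ in the same way among the bursts to the right of $J_1$, and continue while possible. This family is $\cL$-measurable. By minimality, every prefix of a $J_i$ has nonnegative excess. Let $\nu$ be the number of the $J_i$ contained in the epoch. Lemma~\ref{lem:tests}(a) gives
\[
M\,\E_j[\nu]\le\frac M4+\frac M4\big(\E_j[\nu]+1\big),\qquad\text{so}\qquad\E_j[\nu]\le1 .
\]

Let $I$ be an interval within a block that contains $\nu_I$ right endpoints of the $J_i$. If $\nu_I=0$, the greedy choice implies $e(I)<M$. In general, cut $I$ after each such endpoint. There are at most $\nu_I+1$ pieces, and each contains no endpoint once its last round is removed. Since $e_t\le1\le M$,
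\begin{equation}\label{eq:burst}
e(I)\le2M(\nu_I+1).
\end{equation}
Call a block $I$ \emph{high} if it contains some $J_i$, \emph{low} if it is not high and $e(I)\le-M$, and \emph{regular} otherwise. These types are $\cL$-measurable. We bound the contribution of each type to $\sum_te_t$.

\emph{High blocks.} At most $\nu+1$ of them meet the epoch. By \eqref{eq:burst}, they contribute at most $2M(2\nu+1)$, whose mean is at most $6M$.

\emph{Low blocks.} Let $\nu_-$ be the number of them contained in the epoch. One more may be cut short by $\tau$, and its prefix has excess less than $M$. So low blocks contribute at most $M-M\nu_-$.

\emph{Regular blocks.} Let $J$ be their union, and let $\mathcal I$ be the set of those that meet the epoch. Write $\beta_I$ for the activation bit of block $I$. A regular block has total excess above $-M$, and all its subintervals have excess below $M$. So each of its suffixes has excess in $(-2M,M)$. At most one block is cut short by $\tau$, and hence
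\[
\sum_t\mathbf 1_J(t)e_t\le2M+\sum_{I\in\mathcal I}e(I),
\qquad
\sum_{I\in\mathcal I}\beta_Ie(I)\le M+\sum_t\mathbf 1_J(t)\beta_k^te_t .
\]
For a fixed block $I$, the variable $\mathbf 1\{I\in\mathcal I\}\,e(I)$ is determined by $\cL$ and the play before $I$. It is therefore independent of $\beta_I$, which gives
\[
\E_j\sum_{I\in\mathcal I}\beta_Ie(I)=\pi_k\,\E_j\sum_{I\in\mathcal I}e(I).
\]
Apply Lemma~\ref{lem:tests}(b) to the maximal runs of regular blocks. Two consecutive runs that meet the epoch are separated by a high or low block contained in it, so $N\le1+\nu+\nu_-$. Combining these facts,
\begin{align*}
\E_j\sum_t\mathbf 1_J(t)e_t
&\le2M+\frac1{\pi_k}\Big(M+\frac M4+\frac{\pi_kM}4\big(2+\E_j[\nu_-]\big)+C_0\pi_kD\Big)\\
&\le\frac{4M}{\pi_k}+\frac M4\E_j[\nu_-]+C_0D .
\end{align*}

\emph{Summing up.} The low blocks cancel the term in $\nu_-$, and we get $\E_j\sum_te_t\le11M/\pi_k+C_0D$. Since $\E_j[\chi_t\mid\cF_{t-1}]=2/3$,
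\[
\texttt{leader-regret}=3\,\E_j\sum_te_t+6\cdot2^{-k}U\,\E_j\sum_t\delta_t .
\]
The lemma follows from \eqref{eq:decomp} and $\E_j[\Gamma]\ge-2300U$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:region} and~\ref{as:lip} hold with $p,q\in[1,\infty]$. Algorithm~\ref{alg:main}, run after the normalization \eqref{eq:normal}, queries only points of $\cX$. For every loss sequence fixed in advance and every comparator sequence in $\cX$,
\[
\E[\Reg_T]\le C\,G\sqrt{\kappa\,(R^2+R\cP_{T,p})\,\xi\,T},
\]
where $C$ is a universal constant and $\xi,\kappa$ are defined in \eqref{eq:hjz} and \eqref{eq:ours}.
\end{theorem}
\begin{proof}
Feasibility follows from Lemma~\ref{lem:est} and $\bmm^t,\by^t\in\cX$. Let $\mathcal E_j$ be the event that epoch $j$ starts, and set $\mathcal R_j=0$ outside $\mathcal E_j$. Epoch $j+1$ starts only if epoch $j$ is completed. So Lemma~\ref{lem:late} gives
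\[
\sum_{j\ge k_\star}\E[\mathcal R_j]\le22000\,U\sum_{j\ge k_\star}\big(2^j\Pp(\mathcal E_j)-2^{j+1}\Pp(\mathcal E_{j+1})\big)\le22000\cdot2^{k_\star}U .
\]
The epochs are disjoint, so their lengths sum to at most $T$ and their path terms sum to at most $\cP$. Also $\sum_jL_j\le\frac43\cdot4^n\le6T$. So Lemma~\ref{lem:early} gives
\[
\sum_{j<k_\star}\E[\mathcal R_j]\le\cO\Big(2^{k_\star}U\sum_{i\ge1}\frac{i^3(i+1)^3}{2^i}+\eta_{k_\star}T+2^{-k_\star}U\cP\Big)=\cO(2^{k_\star}U),
\]
where we used $\cP\le2\cdot4^{k_\star}$. Finally, $2^{k_\star}U\le2\sqrt{\kappa\xi T(1+\cP/2)}$. Undoing the normalization proves the theorem.
\end{proof}

\subsection{Adaptive adversaries}\label{sec:adaptive}

The proof above needs fixed losses, so that the leader's path is independent of the activation bits. Suppose instead that $f_t$ may depend on everything that happened before round $t$. The regularizers $\psi_\pi$ with $\pi<1$ then give a slightly weaker bound, because a learner with share $\pi$ of the perturbation pays only a factor $\log(e/\pi)$.

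Use a single epoch in which every round is a \textsf{Scout} round, with $\bmm^t\equiv\bc$ and $\beta_k^t\equiv0$. For $1\le k\le n+1$, give scout $k$ the weight $\pi_k=1/(k(k+1))$, the regularizer $\psi_{\pi_k}$ and the step size $2^k\sqrt{\kappa_{\pi_k}\xi/T}$.

\begin{theorem}\label{thm:adaptive}
Suppose Assumptions~\ref{as:region} and~\ref{as:lip} hold. Against an adaptive adversary and any fixed comparator sequence, this algorithm satisfies
\[
\E[\Reg_T]=\cO\Big(G\sqrt{\kappa'\,(R^2+R\cP_{T,p})\,\xi\,T}\Big),
\quad
\kappa'\triangleq\min\big\{\kappa\log\log(16+\cP_{T,p}/R),\ p^*,\ \log(d)\big\}.
\]
\end{theorem}
\begin{proof}
Let $k=k_\star+1$ and $U'=\sqrt{\kappa_{\pi_k}\xi T}\ge U$. Now $\lambda_l^t=\pi_l/2$ for all $l$, so \eqref{eq:share} gives $(\bsig^t)^2\ge\frac12\bsig_{\pi_k}(\bz_k^t)^2$. Thus $\|\bsig_{\pi_k}(\bz_k^t)\circ\bh^t\|_\infty^2\le2Z_t^2$. Lemma~\ref{lem:est} applies conditionally on the past, and the regret inequalities of Lemmas~\ref{lem:md} and~\ref{lem:meta} hold on every sample path. Using them on the interval $[1,T]$,
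\[
\E[\Reg_T]\le6+2240U+k(k+1)U+2^{-k}U'(4+2\cP)+35840\cdot2^kU'=\cO(2^kU').
\]
It remains to note that $\kappa_{\pi_k}\le\kappa\log(e/\pi_k)$ and $\log(e/\pi_k)=\cO(\log\log(16+\cP))$, so $\kappa_{\pi_k}=\cO(\kappa')$.
\end{proof}

\subsection{Examples: $\ell_p$-balls and the cross-polytope}

\begin{corollary}\label{cor:ball}
Let $p=q\in[1,2]$, let $\cX\subseteq\B_p^d$ be a compact convex set with nonempty interior, and suppose Assumption~\ref{as:lip} holds. Then Algorithm~\ref{alg:main} satisfies
\[
\E[\Reg_T]=\cO\Big(G\sqrt{dT(1+\cP_{T,p})}\Big),
\]
with a constant that does not depend on $p$. In particular, this holds on the cross-polytope $\B_1^d$, both for $p=1$ and for $p=1+1/\log(d)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\Pi$ the identity, $R=1$, $\xi=d$ and $\kappa=1$.
\end{proof}

\section{The Simplex Geometry}

On the simplex it suffices to project the perturbation onto the hyperplane of zero-sum vectors. The losses need not be defined outside $\Delta_d$.

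\begin{theorem}[Simplex]\label{thm:simplex}
Let the losses be convex and $G$-Lipschitz in $\ell_1$ on $\Delta_d$. Algorithm~\ref{alg:main} queries only points of $\Delta_d$ and satisfies
\[
\E[\Reg_T]=\cO\Big(G\sqrt{dT(1+\cP_{T,1})}\Big).
\]
\end{theorem}
\begin{proof}
Let $\bc=(1/d,\ldots,1/d)^\top$ and $\Pi\bv=\bv-(\sum_iv_i)\bc$. This map fixes differences of points of $\Delta_d$. Averaging the coordinates is a contraction in every $\ell_\varrho$, so $\|\Pi\bv\|_\varrho\le2\|\bv\|_\varrho$. For $\bv\in\B_2^d$, the coordinates of $\Pi\bv$ sum to zero and lie in $[-2,2]$. Thus Assumption~\ref{as:region} holds with $r=1/(2d)$ and $R=1$. Apply Theorem~\ref{thm:main} with $p=q=1$.
\end{proof}

We now prove a lower bound in the same model; the argument also covers $\ell_p$-balls. Define
\[
\mathfrak R_T^{p,q}(\cX,P)\triangleq\inf_{\mathcal A}\ \sup_{f_1,\ldots,f_T}\ \sup_{\bu^1,\ldots,\bu^T\in\cX:\ \cP_{T,p}\le P}\E[\Reg_T].
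\]
The infimum is over randomized two-point algorithms with queries in $\cX$, and the losses satisfy Assumption~\ref{as:lip}. For $\cX=\Delta_d$ and $p=q=1$, this is the minimax regret defined by \citet{he2025}.

The factor $\sqrt{\log(d)}$ lost by \citet{duchi2015} is the $\ell_\infty$-norm of a Gaussian noise vector. We use bounded noise instead. Let $\bze^1,\bze^2,\ldots$ be independent vectors whose coordinates are independent with density $\varphi(z)=\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. Fix an algorithm and run it for $m$ rounds on the losses
\begin{equation}\label{eq:hard}
f_t(\bx)=\ip{\bth+\bze^t}{\bx}.
\end{equation}
Let $\Pp_{\bth}$ be the joint law of its random seed and its observations. The next lemma says that, on average, little is learned about any one coordinate of $\bth$. Its projection step is a Hellinger analogue of the data-processing argument of \citet{zamir1998} for Fisher information.

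\begin{lemma}\label{lem:info}
For every $\bth\in\R^d$ and all $\mu_1,\ldots,\mu_d\in[-\mu,\mu]$,
\[
\frac1d\sum_{i=1}^d\TV\big(\Pp_{\bth},\Pp_{\bth+\mu_i\be_i}\big)\le5\Big(\frac{\mu^2m}d\Big)^{1/3}.
\]
\end{lemma}
\begin{proof}
By conditioning on the seed, we may assume that the algorithm is deterministic. The \emph{affinity} of two laws is $\int\sqrt{\mathrm dP\,\mathrm dP'}$. It is multiplicative over products, and it does not decrease when the same map is applied to both laws. The function $\sqrt\varphi$ is Lipschitz on $\R$, and $\int((\sqrt\varphi)')^2=5/2$. So the affinity of $\varphi$ and its shift by $v$ is
\[
1-\tfrac12\int\big(\sqrt{\varphi(z-v)}-\sqrt{\varphi(z)}\big)^2\,\mathrm dz\ge1-\tfrac54v^2 .
\]
Hence the laws of $\bze^t$ and $\bze^t+\bv$ have affinity at least $1-\frac54\|\bv\|_2^2$.

Fix the observations before round $t$. They determine the $2\times d$ matrix $A_t$ whose rows are the two queries. Let $Q_t$ be the orthogonal projection onto its row space. Under the two laws, the next observation is, respectively,
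\[
A_t(\bth+\bze^t)\qquad\text{and}\qquad A_t(\bth+\bze^t+\mu_i\be_i)=A_t(\bth+\bze^t+\mu_iQ_t\be_i).
\]
The conditional affinity is therefore at least $1-v_{t,i}$, where $v_{t,i}=\frac54\mu^2\|Q_t\be_i\|_2^2$. As $Q_t$ has rank at most $2$, we have $\sum_iv_{t,i}\le\frac52\mu^2$. Lemma~\ref{lem:chain} and Jensen's inequality bound the average total variation by $3(\frac52\mu^2m/d)^{1/3}$.
\end{proof}

\begin{lemma}\label{lem:static}
Let $\cX=\B_p^d$ with $p\in[1,\infty]$, or let $\cX=\Delta_d$ and $p=1$. There is $c_p>0$, depending only on $p$, with the following property. For each $m\ge1$ there is a random pair $(\bth,\bu)\in[-1,1]^d\times\cX$, independent of the noise, such that every algorithm has expected regret at least $c_p\,d^{1/p^*}\min\{m,\sqrt{dm}\}$ against $\bu$ on $m$ rounds of \eqref{eq:hard}.
\end{lemma}
\begin{proof}
Let $\mu=60^{-3/2}\min\{1,\sqrt{d/m}\}$, so that the bound in Lemma~\ref{lem:info} is at most $1/12$. Let $\bar\bx\in\cX$ be the average of the $2m$ queries. The noise of a round is centered and independent of that round's queries. So the expected regret is $m\,\E\ip{\bth}{\bar\bx-\bu}$.

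Suppose $p=1$. Draw $i$ uniformly, and take $\bth=-\mu\be_i$ and $\bu=\be_i$. Since $|\bar x_i|\le1$ and $\sum_i\bar x_i\le1$, comparison with $\Pp_{\mathbf 0}$ gives
\[
\frac1d\sum_i\E_{-\mu\be_i}[\bar x_i]\le\frac1d+\frac2{12}\le\frac12 .
\]
The expected regret is therefore at least $\mu m/2$.

Suppose $p>1$. Draw $\bb$ uniformly from $\{-1,1\}^d$, and take $\bth=-\mu\bb$ and $\bu=d^{-1/p}\bb$. Let $\hat\bb$ be the conditional mean of $\bb$ given the seed and the observations. Then $\E|\hat b_i|$ is the total variation between the laws given $b_i=1$ and given $b_i=-1$. Convexity of total variation and Lemma~\ref{lem:info}, with shifts of size $2\mu$, give $\sum_i\E|\hat b_i|\le4^{1/3}d/12\le d/2$. As $|\hat b_i|\le1$,
\[
\E\ip{\bb}{\bar\bx}\le\E\|\hat\bb\|_{p^*}\le\Big(\sum_i\E|\hat b_i|\Big)^{1/p^*}\le(d/2)^{1/p^*}.
\]
The expected regret is therefore at least $(1-2^{-1/p^*})\,\mu m\,d^{1/p^*}$.
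\end{proof}

We pass to dynamic regret by the blocking argument of \citet{zhang2018} and \citet{zhao2021}.

\begin{theorem}\label{thm:lower}
Let $\cX$ and $p$ be as in Lemma~\ref{lem:static}. For all $q\in[1,\infty]$, $d\ge3$, $T\ge1$ and $P\ge0$,
\[
\mathfrak R_T^{p,q}(\cX,P)\ge\frac{c_p}6\,G\,d^{1/q-1/p}\min\big\{T,\sqrt{dT(1+P)}\big\}.
\]
\end{theorem}
\begin{proof}
Let $K=\min\{T,\lfloor P/2\rfloor+1\}$ and $m=\lfloor T/K\rfloor$. Play $K$ independent copies of the instance in Lemma~\ref{lem:static}, one after another, and use the zero loss in the remaining rounds. Multiply all losses by $\frac G2d^{-1/q^*}$. They are then $G$-Lipschitz in $\ell_q$, because $\|\bth+\bze^t\|_\infty\le2$. The comparator changes only between copies, so $\cP_{T,p}\le2(K-1)\le P$.

Conditionally on the earlier copies, Lemma~\ref{lem:static} applies to the current one. The expected regret is therefore at least
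\[
\frac{c_p}2\,G\,d^{1/p^*-1/q^*}\min\big\{Km,\sqrt{dK\cdot Km}\big\}.
\]
Now use $1/p^*-1/q^*=1/q-1/p$, $Km\ge T/2$ and $K\ge\min\{T,(1+P)/3\}$. The losses and comparators are drawn before play, so some fixed realization attains the bound.
\end{proof}

\begin{corollary}\label{cor:minimax}
Let $\cX$ be the simplex with $p=1$, or the cross-polytope with $p=1$ or $p=1+1/\log(d)$. For all $d\ge3$, $T\ge1$ and $P\ge0$,
\[
\mathfrak R_T^{p,p}(\cX,P)=\Theta\Big(G\min\big\{T,\sqrt{dT(1+P)}\big\}\Big),
\]
and Algorithm~\ref{alg:main} attains this rate without knowing $P$.
\end{corollary}
\begin{proof}
Every algorithm has regret at most $2GT$. Together with Corollary~\ref{cor:ball} and Theorem~\ref{thm:simplex}, this gives the upper bounds. For the lower bounds, $\cP_{T,p}\le\cP_{T,1}$ implies $\mathfrak R_T^{p,p}\ge\mathfrak R_T^{1,p}$. Apply Theorem~\ref{thm:lower} to the latter, and note that $d^{1/p-1}\ge1/e$ for both values of $p$.
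\end{proof}

More generally, fix any $p\in[1,\infty]$ and $q\in[1,2]$ with $(p,q)\ne(1,2)$, and let $T\ge d(1+P)$. Since $\sqrt\xi=d^{1/q-1/p}\sqrt d$, Theorems~\ref{thm:main} and~\ref{thm:lower} match on $\B_p^d$ up to a constant depending only on $p$ and $q$.

\section{Conclusion}

On the simplex and the cross-polytope, two-point BCO has minimax dynamic regret of order $G\min\{T,\sqrt{dT(1+\cP)}\}$, the same as on the Euclidean ball. Requiring feasible queries and hiding the path variation each cost at most a constant factor. We leave two questions open. We do not know whether the iterated logarithm in Theorem~\ref{thm:adaptive} is necessary against adaptive adversaries. We also make no optimality claim for Theorem~\ref{thm:main} when $q>2$ or $(p,q)=(1,2)$.

\appendix
\section*{Appendix: Technical Lemmas}
\stepcounter{section}

\begin{lemma}[\citealp{akhavan2022}, Lemma~1, Lemma~3 and Remark~1]\label{lem:akhavan}
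Let $d\ge3$, and let $F:\R^d\to\R$ be $L$-Lipschitz in $\ell_2$. Let $\bs$ and $\bv$ be uniform on $\partial\B_1^d$ and $\B_1^d$, respectively, and put $Z=\frac d2(F(\bs)-F(-\bs))$. Then
\[
\E[Z\sign(\bs)]=\E[\nabla F(\bv)],\qquad \E[Z^2]\le12(1+\sqrt2)^2L^2\le70L^2 .
\]
\end{lemma}

The next lemma is a weak form of the subadditivity of squared Hellinger distance \citep{jayram2009}. We include a short proof.

\begin{lemma}\label{lem:chain}
Let $P$ and $P'$ be laws of a sequence $(Y_1,\ldots,Y_m)$ of random vectors. Suppose that their conditional laws of $Y_t$, given the same past, have affinity at least $1-v_t$, where $v_t\ge0$ is a function of that past. Then $\TV(P,P')\le3\big(\E_P\sum_{t=1}^mv_t\big)^{1/3}$.
\end{lemma}
\begin{proof}
Let $V=\sum_{t=1}^mv_t$, and fix a budget $v\in(0,1)$. Replace $Y_t$ by a blank symbol whenever $v_1+\cdots+v_t>v$. We claim that, given a past with unused budget $b\ge0$, the two laws of the rest of the blanked sequence have affinity at least $1-b$. This follows by backward induction on $t$. If $v_t>b$, the rest is blank under both laws. Otherwise the affinity is at least $(1-v_t)(1-b+v_t)\ge1-b$.

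So the two laws of the blanked sequence have affinity at least $1-v$, and hence total variation at most $\sqrt{2v}$. For any event $E$, the event $E\cap\{V\le v\}$ is determined by the blanked sequence. Therefore
\[
P(E)-P'(E)\le P(V>v)+\sqrt{2v}\le\E_P[V]/v+\sqrt{2v}.
\]
If $0<\E_P[V]<1$, take $v=\E_P[V]^{2/3}$. If $\E_P[V]=0$, let $v\to0$. If $\E_P[V]\ge1$, the claim is trivial.
\end{proof}

\end{document}
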